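# The Price of an Unknown Threshold: Sharp F1 Guarantees for All ε-Best Arms in Free–Wilson Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for finding all $\varepsilon$-best arms are analyzed for exact recovery, but they are evaluated by counting true and false positives. We determine the cost of doing well by the second standard, with no margin assumption. For an additive library with $N$ two-way sites and $n$ Gaussian assays, the minimax area above the curve of F1 score against $\varepsilon$ is
$$\Big(\frac{\beta_*\log 2}{8}+o(1)\Big)\frac{N^2}{\sqrt{n\log N}},$$
where $\beta_*=0.2801\ldots$ is Bernstein's constant. A fixed orthogonal design attains it, and adaptive sampling cannot improve the constant. For any bounded number of substituents per site, a high expected F1 score at a randomly drawn tolerance takes order $N^4/\log N$ assays. It takes only order $N^3$ if the optimal value is revealed. We also obtain the exact constant for estimating the optimal value of a linear bandit on the hypercube, and for estimating the $\ell_1$ norm of an unrestricted Gaussian mean.

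**Key words:** pure exploration; linear bandits; Free–Wilson model; F1 score; threshold estimation

## 1. Introduction

An early drug screen produces a list of compounds for further testing. Most will fail later for reasons the screen cannot see, so the list should cover nearly all the promising compounds. Follow-up tests are expensive, so it should contain little else. A few mistakes in a long list matter much less than a few mistakes in a short one.

The manuscript *Pure Exploration Linear Bandit Drug Discovery* (Anonymous, n.d.; see also Li et al. 2025) models the desired list as the set of arms within $\varepsilon$ of the best. Its algorithm, LinFACTE, estimates the arm means together with the unknown threshold that they must exceed. Its guarantees concern exact recovery and depend on the distance from the threshold to the nearest arm. Its experiment, on a Free–Wilson library, reports true and false positives instead. These criteria can differ greatly, because a combinatorial library can pack exponentially many compounds into a bounded range of activities.

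We therefore ask: *how many assays does it take to get the list right in precision and recall, and how much of that cost comes from not knowing the threshold?*

### 1.1. Main Contributions

We measure a list by its F1 score and average over the tolerance. Some averaging is needed, since at a single fixed tolerance no budget gives a useful worst-case guarantee (Proposition 1).

Our first result gives the minimax order for libraries with $N$ sites and a bounded number of substituents per site. Table 1 places it between two other tasks. Revealing the optimal value, a single number, divides the required budget by order $N/\log N$.

**Table 1.** Worst-case number of assays with two substituents per site, for $\varepsilon_0\le1$ and small $\alpha$. In the last three rows the tolerance is uniform on $[\varepsilon_0,2\varepsilon_0]$.

| Task | Assays | Source |
|---|---|---|
| Find one $\varepsilon_0$-best compound | $\Theta(N^2/\varepsilon_0^2)$ | See Meisami (2026, Theorem 8) |
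| Expected F1 at least $1-\alpha$, optimal value known | $\Theta(N^3/(\alpha\varepsilon_0)^2)$ | Theorems 1 and 2 |
| Expected F1 at least $1-\alpha$ | $\Theta(N^4/((\alpha\varepsilon_0)^2\log N))$ | Theorems 1 and 2 |
| Recover the list exactly | $\Omega(4^N/\varepsilon_0^2)$ | Proposition 1 |

Second, for two substituents per site we find the exact asymptotic constant of the loss integrated over all tolerances. The optimal procedure samples without adapting and without knowing $\varepsilon$, although the lower bound allows both. The choice of threshold estimate does matter. With the same design, using the largest estimated mean takes asymptotically $8.1\log N$ times as many assays (Theorem 4).

Third, we prove that adaptive linear measurements gain little in distinguishing two slightly smoothed product priors (Lemma 1). This is what makes the constant exact. It also determines the constants in two estimation problems for which, to our knowledge, only the rates were known (Theorem 3).

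### 1.2. Related Literature

**1.2.1. All ε-Best Arms and Level Sets.** Mason et al. (2020) introduced the task for unstructured bandits, and Al Marjani et al. (2022) characterized its complexity at high confidence. Mason et al. (2022) and Li et al. (2025) treat structured rewards, with bounds that depend on gaps to the threshold. Mason et al. (2022) observe that exact identification can proceed through pairwise comparisons, without estimating the threshold. Under our criterion, uncertainty about the threshold is the leading cost for every algorithm. Ishibashi et al. (2025) certify an F-score for a given threshold under a Gaussian process posterior. We know of no earlier minimax analysis of the F1 score for all $\varepsilon$-best arms. Sequential design for the model of Free and Wilson (1964) was studied by Negoescu et al. (2011).

**1.2.2. Estimating the Optimal Value.** Maiti et al. (2026) asked how the cost of estimating the optimal value of a linear bandit depends on the action set. The closest work to ours is Meisami (2026). It shows that accuracy $\gamma$ on the $N$-dimensional hypercube takes order $N^2/(\gamma^2\log N)$ samples, with a leading constant between about $0.00125$ and $6300$. We show that the constant is $\beta_*^2\approx0.0785$. We use Meisami's observation that one coordinate, given all the others, is seen through a fixed Gaussian channel. That paper then changes the prior one coordinate at a time. We need cancellation between coordinates, which we obtain from a martingale variance inequality.

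**1.2.3. Nonsmooth Functionals.** Estimating a smooth approximation without bias, and proving lower bounds by matching moments, go back to Lepski et al. (1999). Cai and Low (2011) found the exact risk of estimating the $\ell_1$ norm of a bounded Gaussian mean, and the rate for an unrestricted mean. Our priors are built from theirs, on a much wider interval. Our estimator uses a deconvolution kernel in the sense of Stefanski and Carroll (1990).

## 2. Problem Formulation

Logarithms are natural, $\varphi$ is the standard normal density, and $*$ is convolution. For an integrable function or finite measure, a hat denotes the Fourier transform $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$.

### 2.1. Free–Wilson Libraries

A library has $N$ sites, each with between $2$ and $\ell$ substituents, where $\ell$ is fixed. A compound, or arm, chooses one substituent per site, so there are $K\le\ell^N$ arms. The mean $\mu_i$ of arm $i$ is an intercept plus the contributions of its substituents. These parameters are unknown and unrestricted. An assay returns the mean of the chosen arm plus independent $\mathcal N(0,1)$ noise.

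In the *binary library*, $\ell=2$. Its arms are the vectors $x\in\{-1,1\}^N$, with
$$\mu_x=\theta_0+\sum_{s=1}^N\theta_sx_s.$$

Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The set of $\varepsilon$-best arms is $G_\varepsilon=\{i:\Delta_i\le\varepsilon\}$. In the binary library, $\mu^*=\theta_0+\sum_s|\theta_s|$.

### 2.2. All ε-Best Arms Identification with F1 Loss

The F1 score of a list is the harmonic mean of its precision and recall. One minus this score is
$$L(\widehat G,G)=\frac{|\widehat G\,\triangle\,G|}{|\widehat G|+|G|}.$$

An algorithm receives $\varepsilon$, performs $n$ assays, and returns $\widehat G_\varepsilon$. It may be adaptive and randomized, and its sampling may depend measurably on $\varepsilon$. We study
$$A(n)=\inf_{\rm alg}\sup_\mu\int_0^\infty\mathbb E\,L(\widehat G_\varepsilon,G_\varepsilon)\,d\varepsilon,
\qquad
R(n,\varepsilon_0)=\inf_{\rm alg}\sup_\mu\frac1{\varepsilon_0}\int_{\varepsilon_0}^{2\varepsilon_0}\mathbb E\,L(\widehat G_\varepsilon,G_\varepsilon)\,d\varepsilon.$$
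We call the first integral the *area* of the algorithm on the instance $\mu$. The second quantity is the minimax loss at a random tolerance. Define $R^{\rm known}(n,\varepsilon_0)$ in the same way for algorithms that are also given $\mu^*$.

The next proposition explains why we both average the tolerance and allow some errors.

**Proposition 1.** *In the binary library:*

*(a) For every fixed $\varepsilon>0$, every $n$ and every algorithm, some instance has expected F1 score at most $5/\sqrt N$.*

*(b) If $\varepsilon$ is uniform on $[\varepsilon_0,2\varepsilon_0]$, returning exactly $G_\varepsilon$ with probability $3/4$ on every instance requires $n\ge4^N/(4\varepsilon_0^2)$.*

### 2.3. Bernstein's Constant

Let $\delta_k$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $k$. We use two published results.

* **(B)** (Bernstein 1914, 1938; see Lubinsky 2007.) The limit $\beta_*=\lim k\delta_k$ over even $k$ exists. It equals the infimum of $\sup_{x\in\mathbb R}\big||x|-f(x)\big|$ over entire functions $f$ of exponential type at most one.
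* **(CL)** (Cai and Low 2011, Lemma 1.) For every even $k>0$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $k$ and $\int|x|\,d(\nu_1-\nu_0)=2\delta_k$.

Call a real, even Schwartz function $J$ *admissible* if $\int J=1$ and $\hat J$ is supported in $[-1,1]$. Put $e_J=|\cdot|*J-|\cdot|$. This function is even, and
$$e_J(x)=2\int_x^\infty(y-x)J(y)\,dy\qquad(x\ge0).\tag{1}$$
In particular, $e_J$ vanishes at infinity. Lemma EC.4 shows that, for every $\eta>0$, some admissible $J$ has $\|e_J\|_\infty\le\beta_*+\eta$.

## 3. Algorithm

We describe the algorithm for the binary library with $n\ge2N$. Section EC.2.4 extends it to larger $\ell$.

### 3.1. Sampling Rule

Let $n'\le n$ be the largest order of a Hadamard matrix. Such matrices exist in every order $2^j$, and in every order $p+1$ with $p\equiv3\pmod4$ prime (Paley 1933). Hence $n'\ge N+1$, and $n'/n\to1$ by the prime number theorem for arithmetic progressions.

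Change the signs of rows so that the first column is all ones, and use $N$ other columns as the design. The least squares estimates are then independent, with
$$\hat\theta_s\sim\mathcal N(\theta_s,\sigma^2),\qquad \sigma=1/\sqrt{n'},\qquad s=0,\dots,N.$$

### 3.2. Threshold Estimation and Decision Rule

The largest estimated mean overestimates $\mu^*$ by order $\sigma$ for each nearly tied site. We reduce this bias by deconvolution. For an admissible $J$ and $T\ge1$, define $Q_T$ and $\psi_T$ by
$$\widehat{Q_T}(\omega)=\hat J(\omega/T)\,e^{\omega^2/2},\qquad\psi_T=|\cdot|*Q_T.\tag{2}$$

**Algorithm 1** (Orthogonal Design with a Deconvolved Threshold)

1. **Input:** a budget $n$ and an admissible kernel $J$.
2. Assay the $n'$ rows of the design. Compute $\hat\theta$ and set $\hat\mu_x=\hat\theta_0+\sum_s\hat\theta_sx_s$.
3. Set $T^2=\max\{1,\log N-3\log\log N\}$ and $\hat v=\hat\theta_0+\sigma\sum_{s=1}^N\psi_T(\hat\theta_s/\sigma)$.
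4. **Output:** $\widehat G_\varepsilon=\{x:\hat\mu_x\ge\hat v-\varepsilon\}$.

One experiment serves every tolerance. The output is a single linear inequality, so membership can be checked in $O(N)$ time.

## 4. Main Theoretical Results

All limits are as $N\to\infty$, uniformly in the other parameters over the stated ranges. Complete proofs are in the E-Companion.

### 4.1. Lower Bounds

**Theorem 1.** *There is $c>0$ such that the following hold for all large $N$, all $n\ge1$ and all $\varepsilon_0>0$.*

*(a) In the binary library,*
$$A(n)\ge\Big(\frac{\beta_*\log2}{8}-o(1)\Big)\frac{N^2}{\sqrt{n\log N}}.$$

*(b) In every library, $R(n,\varepsilon_0)\ge c\min\{1,\;N^2/(\varepsilon_0\sqrt{n\log N})\}$.*

*(c) In every library, $R^{\rm known}(n,\varepsilon_0)\ge c\min\{1,\;N^{3/2}/(\varepsilon_0\sqrt n)\}$.*

The instances for the exact constant in (a) have coefficients of widely different sizes. Parts (b) and (c) do not need this: in the binary library, their instances have all site coefficients of size $O(\varepsilon_0/N)$.

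**4.1.1. Proof Sketch of Theorem 1.** Make $m$ sites nearly tied, so that they hide the optimal value to within about $\beta_*m/\sqrt{n\log N}$. Use the other $N-m$ sites to make the list double $N-m$ times as $\varepsilon$ grows. Each doubling turns the threshold error into area at rate $(\log2)/2$. The product is largest at $m=N/2$.

The main difficulty is hiding the optimal value from an adaptive algorithm without losing a constant. A *unit experiment* is an adaptive, possibly randomized procedure that makes a fixed number of observations $y_t=\langle x_t,\theta\rangle+\xi_t$ of $\theta\in\mathbb R^m$. The $\xi_t$ are independent standard normals, and $\sum_tx_{t,i}^2\le1$ for each $i$ on every sample path. The transcript includes the random seed.

**Lemma 1.** *Let $\pi_0,\pi_1$ be compactly supported probability measures on $\mathbb R$, and let $\kappa>0$. Put*
$$\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi_1,\qquad p_\lambda=\varphi*\pi_\lambda,\qquad h_\lambda=(p_1-p_0)/p_\lambda.$$
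*Let $\mathbb P_j$ be the transcript law of a unit experiment when the $\theta_i$ are independent with law $\pi_j*\mathcal N(0,\kappa^2)$. Then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le m(1+\kappa^{-2})\sup_{0<\lambda<1}\int\big(h_\lambda^2+(h_\lambda')^2\big)p_\lambda.$$

Thus total variation grows like $\sqrt m$, as it does for independent observations. Changing the prior one coordinate at a time gives a factor $m$.

### 4.2. Upper Bounds

**Theorem 2.** *(a) In the binary library with $n\ge2N$, Algorithm 1 with a fixed admissible $J$ has area at most*
$$\Big(\frac{\|e_J\|_\infty\log2}{8}+o(1)\Big)\frac{N^2}{\sqrt{n\log N}}$$
*on every instance. Consequently,*
$$A(n)=\Big(\frac{\beta_*\log2}{8}+o(1)\Big)\frac{N^2}{\sqrt{n\log N}}.$$

*(b) For each $\ell$ there is $C_\ell$ such that, for large $N$ and $n\ge4\ell^2N$, a fixed design achieves area at most $C_\ell N^2/\sqrt{n\log N}$. Given $\mu^*$, it achieves area at most $C_\ell N^{3/2}/\sqrt n$. Hence Theorem 1(b) and (c) are tight up to constants depending on $\ell$.*

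Solving for $n$ gives the middle rows of Table 1.

**4.2.1. Proof Sketch of Theorem 2.** The following lemma separates the threshold error from the errors of individual arms. It holds for any arm set and assumes no independence.

**Lemma 2.** *Suppose each $\hat\mu_i-\mu_i$ is a centered Gaussian of variance at most $\tau^2$. Let $\hat v$ be any estimate of $\mu^*$, and let $\widehat G_\varepsilon=\{i:\hat\mu_i\ge\hat v-\varepsilon\}$. For every $b\ge0$,*
$$\int_0^\infty\mathbb E\,L(\widehat G_\varepsilon,G_\varepsilon)\,d\varepsilon\le b+\Big(1+\frac12\log\frac K{|G_b|}\Big)\mathbb E|\hat v-\mu^*|+8\tau(1+\log K).$$

If $m$ sites are nearly tied, the leading threshold error is proportional to $m$. The same sites put $2^m$ compounds into $G_b$ for a small $b$, which leaves only $(N-m)\log2$ for the logarithm. The product $m(N-m)$ from the lower bound therefore reappears.

Lemma 2 also gives a margin-free bound for any $K\ge2$ arms in $\mathbb R^d$. For $n\ge d(d+1)$, rounding up a G-optimal design (Kiefer and Wolfowitz 1960) gives $\tau^2\le2d/n$. The area is then $O(\sqrt{d/n}\,\log^{3/2}K)$ with $\hat v=\max_i\hat\mu_i$, and $O(\sqrt{d/n}\,\log K)$ when $\mu^*$ is known.

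### 4.3. Threshold Estimation

**Theorem 3.** *(a) In the binary library with $n\ge2N$ adaptive assays, the minimax mean absolute error and root mean squared error for $\mu^*$ both equal $(\beta_*+o(1))N/\sqrt{n\log N}$.*

*(b) For fixed $\delta\in(0,1/2)$ and all $\gamma\in(0,1]$, the least budget that estimates $\mu^*$ within $\gamma$ with probability $1-\delta$ on every instance of the binary library is $(\beta_*^2+o(1))N^2/(\gamma^2\log N)$.*

*(c) For one observation $Y\sim\mathcal N(\theta,I_N)$,*
$$\inf_{\hat v}\sup_{\theta\in\mathbb R^N}\mathbb E\Big(\hat v-\frac{\|\theta\|_1}N\Big)^2=\frac{\beta_*^2+o(1)}{\log N}.$$

LinFACTE centers its threshold interval at the largest estimated mean minus $\varepsilon$. The next theorem gives the cost of that choice under our design.

**Theorem 4.** *If Algorithm 1 uses $\hat v=\max_x\hat\mu_x$, its worst-case area for $n\ge2N$ is*
$$\Big(\frac{\sqrt{2/\pi}\,\log2}{8}+o(1)\Big)\frac{N^2}{\sqrt n}.$$

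The ratio of the budgets needed for the same area is asymptotic to $2\log N/(\pi\beta_*^2)\approx8.1\log N$.

## 5. Conclusion

A polynomial number of assays recovers the $\varepsilon$-best compounds of an exponentially large library with high precision and recall at most tolerances. In the worst case, the leading cost is locating the threshold. In the binary library, adaptive sampling does not reduce that cost even by a constant factor.

The results assume Gaussian noise and many sites. Our error terms decay slowly, so the constants should not be read as predictions for a five-site library. For more than two substituents per site we have determined the order in $N$, but not the exact constant or its dependence on $\ell$.

## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. *ECML PKDD*, 317–332.

Anonymous (n.d.) Pure exploration linear bandit drug discovery. Manuscript.

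Bernstein SN (1914) Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37:1–57.

Bernstein SN (1938) Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2:169–190.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39(2):1012–1041.

Chow CK (1961) On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 34–38.

Free SM, Wilson JW (1964) A mathematical contribution to structure-activity studies. *J. Med. Chem.* 7(4):395–399.

Ishibashi H, Matsui K, Kutsukake K, Hino H (2025) An (ε,δ)-accurate level set estimation with a stopping criterion. arXiv:2503.20272.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canad. J. Math.* 12:363–366.

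Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113:221–253.

Levandowsky M, Winter D (1971) Distance between sets. *Nature* 234:34–35.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Lubinsky DS (2007) On the Bernstein constants of polynomial approximation. *Constr. Approx.* 25:303–366.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*. arXiv:2111.01768.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS* 33:20707–20718.

Meisami A (2026) Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.

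Negoescu DM, Frazier PI, Powell WB (2011) The knowledge-gradient algorithm for sequencing experiments in drug discovery. *INFORMS J. Comput.* 23(3):346–363.

Paley REAC (1933) On orthogonal matrices. *J. Math. Phys.* 12:311–320.

Stefanski LA, Carroll RJ (1990) Deconvoluting kernel density estimators. *Statistics* 21(2):169–184.

Trefethen LN (2013) *Approximation Theory and Approximation Practice* (SIAM).

---

# E-Companion

We use the Gaussian Poincaré inequality throughout: $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|_2^2$ for a standard normal vector $Z$ and Lipschitz $f$.

## EC.1. Proof of the Lower Bounds in Theorem 1

### EC.1.1. Step 1: A Variance Inequality for Adaptive Sums

**Lemma EC.1.** *Let $(\mathcal F_t)_{t=0}^n$ be a filtration. Let $x_t\in\mathbb R^m$ be $\mathcal F_{t-1}$-measurable, and let $\xi_t$ be an $\mathcal F_t$-measurable standard normal independent of $\mathcal F_{t-1}$. Put $Z_t=\sum_{j\le t}x_j\xi_j$ and $V_t=\sum_{j\le t}x_jx_j^\top$. Suppose that, almost surely, $V_n$ has unit diagonal and $V_n\preceq\Lambda I$.*

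*Then each $Z_{n,i}$ is standard normal. For bounded $C^1$ functions $f_i$ with bounded derivatives,*
$$\operatorname{Var}\Big(\sum_if_i(Z_{n,i})\Big)\le\Lambda\sum_i\mathbb Ef_i'(Z_{n,i})^2.$$

The vector $Z_n$ need not be jointly Gaussian. The proof combines the usual martingale proof of the Poincaré inequality with a telescoping argument of the kind used for Carleson embeddings.

*Proof.* For real $\omega$, the process $\exp(\mathrm i\omega Z_{t,i}+\omega^2V_{t,ii}/2)$ is a bounded martingale. Since $V_{n,ii}=1$, the law of $Z_{n,i}$ given $\mathcal F_t$ is $\mathcal N(Z_{t,i},1-V_{t,ii})$. Taking $t=0$ proves the first claim.

Define the martingales
$$\Phi_t=\sum_i\mathbb E[f_i(Z_{n,i})\mid\mathcal F_t],\qquad a_t=\big(\mathbb E[f_i'(Z_{n,i})\mid\mathcal F_t]\big)_{i\le m}.$$
Here $\Phi_0$ is constant. Given $\mathcal F_{t-1}$, the matrix $V_t$ is fixed. The conditional law above then shows that $\Phi_t$ is a function of $\xi_t$ with derivative $\langle x_t,a_t\rangle$. Orthogonality of martingale increments and the Poincaré inequality give
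$$\operatorname{Var}\Phi_n\le\sum_t\mathbb E\langle x_t,a_t\rangle^2.$$

Put $B_t=\Lambda I-V_t$, so that $0\preceq B_t\preceq\Lambda I$. Since $a_t-a_{t-1}$ is conditionally centered,
$$\begin{aligned}
\mathbb E\langle x_t,a_t\rangle^2&=\mathbb E\,a_t^\top B_{t-1}a_t-\mathbb E\,a_t^\top B_ta_t\\
&\le\mathbb E\,a_{t-1}^\top B_{t-1}a_{t-1}-\mathbb E\,a_t^\top B_ta_t+\Lambda\,\mathbb E\|a_t-a_{t-1}\|_2^2.
\end{aligned}$$
The sum over $t$ is at most $\Lambda\mathbb E\|a_0\|_2^2+\Lambda\sum_t\mathbb E\|a_t-a_{t-1}\|_2^2=\Lambda\mathbb E\|a_n\|_2^2$. ∎

### EC.1.2. Step 2: Proof of Lemma 1

Write $\theta=\vartheta+\kappa Z'$, where $\vartheta\sim\pi_\lambda^{\otimes m}$ and $Z'$ is an independent standard normal vector. Suppose the experiment makes $n$ observations.

*Smoothing bounds the information matrix.* Put $V_t=\sum_{j\le t}x_jx_j^\top$ and $\Sigma_t=(\kappa^{-2}I+V_t)^{-1}$. Given $\vartheta$ and the transcript before time $t$, the vector $\theta$ is Gaussian with covariance $\Sigma_{t-1}$ and mean $\Sigma_{t-1}(\kappa^{-2}\vartheta+\sum_{j<t}x_jy_j)$. Define
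$$\tilde x_t=\frac{\kappa^{-2}\Sigma_{t-1}x_t}{\sqrt{1+x_t^\top\Sigma_{t-1}x_t}},\qquad
\tilde y_t=\frac{y_t-x_t^\top\Sigma_{t-1}\sum_{j<t}x_jy_j}{\sqrt{1+x_t^\top\Sigma_{t-1}x_t}}.$$
Then $\tilde y_t=\langle\tilde x_t,\vartheta\rangle+\tilde\xi_t$, where $\tilde\xi_t$ is standard normal given $\vartheta$ and the past. The original transcript can be recovered recursively from the seed and the $\tilde y_t$.

By the Sherman–Morrison formula, $\tilde x_t\tilde x_t^\top=\kappa^{-4}(\Sigma_{t-1}-\Sigma_t)$. Hence
$$\widetilde V:=\sum_t\tilde x_t\tilde x_t^\top=V_n(I+\kappa^2V_n)^{-1}.$$
In particular, $\widetilde V\preceq\kappa^{-2}I$ and $\widetilde V_{ii}\le V_{n,ii}\le1$.

Append $m$ observations of $\vartheta$ with fresh standard normal noise and design vectors $(1-\widetilde V_{ii})^{1/2}\mathbf e_i$. This can only increase total variation. The enlarged information matrix has unit diagonal and is at most $\Lambda I$, where $\Lambda=1+\kappa^{-2}$. From now on, sums over $t$ include these observations.

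*Interpolating between the priors.* Let $Z=\sum_t\tilde x_t\tilde\xi_t$, and put
$$U_i=\sum_t\tilde x_{t,i}\Big(\tilde y_t-\sum_{j\ne i}\tilde x_{t,j}\vartheta_j\Big)=\vartheta_i+Z_i.$$
Given the transcript and the other coordinates of $\vartheta$, the law of $\vartheta_i$ is proportional to $e^{zU_i-z^2/2}\pi_\lambda(dz)$.

Fix $0<\lambda<1$, and let $g=d(\pi_1-\pi_0)/d\pi_\lambda$, which is bounded. The mean of $g(\vartheta_i)$ under this conditional law is $h_\lambda(U_i)$. Its covariance with $\vartheta_i$ is $h_\lambda'(U_i)$. In particular, $h_\lambda$ and $h_\lambda'$ are bounded. For any test $\chi\in[0,1]$ based on the transcript, differentiating the product prior gives
$$\frac d{d\lambda}\mathbb E_\lambda\chi=\mathbb E_\lambda\Big[\chi\sum_ig(\vartheta_i)\Big]=\mathbb E_\lambda[\chi H],\qquad H=\sum_ih_\lambda(U_i).$$

Apply Lemma EC.1 conditionally on $\vartheta$, with $f_i=h_\lambda(\vartheta_i+\cdot)$. Each $Z_i$ is standard normal given $\vartheta$, so $U_i$ has density $p_\lambda$ and $\mathbb E_\lambda H=0$. The lemma also gives
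$$\mathbb E_\lambda\operatorname{Var}(H\mid\vartheta)\le\Lambda m\int(h_\lambda')^2p_\lambda.$$
Moreover, $\mathbb E[H\mid\vartheta]=\sum_i(h_\lambda*\varphi)(\vartheta_i)$ is a sum of independent terms. By Jensen's inequality its variance is at most $m\int h_\lambda^2p_\lambda$. Therefore
$$\Big|\frac d{d\lambda}\mathbb E_\lambda\chi\Big|^2\le\mathbb E_\lambda H^2\le\Lambda m\int\big(h_\lambda^2+(h_\lambda')^2\big)p_\lambda.$$
Integrating over $\lambda$ and maximizing over $\chi$ proves Lemma 1. ∎

### EC.1.3. Step 3: Two Priors That Hide the Optimal Value

**Lemma EC.2.** *Fix $\eta\in(0,1/2)$. For large $m$, there are priors $\Pi_0,\Pi_1$ on $\{\theta\in\mathbb R^m:\|\theta\|_\infty\le\log^2m\}$ and numbers $0\le v_0<v_1\le m\log^2m$ such that, as $m\to\infty$:*

*(a) $v_1-v_0=\big(2\beta_*(1-\eta)(1+\eta)^{-2}+o(1)\big)\,m/\sqrt{\log m}$.*

*(b) Under $\Pi_j$, $(\|\theta\|_1-v_j)/(v_1-v_0)\to0$ in probability.*

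*(c) The total variation between the two transcript laws tends to zero, uniformly over unit experiments.*

*Proof.* Constants in this proof may depend on $\eta$. Set
$$k=2\lceil\log^2m\rceil,\qquad T_0=(1+\eta)\sqrt{\log m},\qquad M=\frac k{(1+\eta)T_0},\qquad\kappa=\frac1{\log m}.$$
Thus $M$ has order $\log^{3/2}m$. Let $P_j$ be the measure $\nu_j$ of (CL), dilated to $[-M,M]$. Define
$$\pi_j=(1-\eta)P_j+\eta\,\mathrm{Unif}[-2M,2M],\qquad v_j=m\int|x|\,d\pi_j.$$
Then $v_1-v_0=2(1-\eta)mM\delta_k$, and (B) gives (a).

Let $\Pi_j$ be the law of $\vartheta+\kappa Z'$, where $\vartheta\sim\pi_j^{\otimes m}$, conditioned on $\|\kappa Z'\|_\infty\le1$. This event has probability $1-o(1)$, so we may ignore the conditioning in proving (b) and (c). The stated bounds on the support and on $v_1$ hold because $2M+1\le\log^2m$ for large $m$. Part (b) follows from
$$\mathbb E\big|\|\vartheta+\kappa Z'\|_1-v_j\big|\le2M\sqrt m+\kappa m=o(m/\sqrt{\log m}).$$

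For (c), we first bound $\hat\pi_1-\hat\pi_0$. Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxes $\cosh a$ and $\sinh a$. Then it is within $2Be^{-ka}/(e^a-1)$ of a polynomial of degree $k$ on $[-1,1]$ (Trefethen 2013, Theorem 8.2).

Choose $a>0$ with $\sinh a<(1+\eta)a$. For $|\omega|\le T_0$, apply this bound to $z\mapsto e^{-\mathrm i\omega Mz}$, with $B=\exp(k\sinh a/(1+\eta))$. Since the moments match,
$$|\hat\pi_1(\omega)-\hat\pi_0(\omega)|\le Ce^{-ck}\qquad(|\omega|\le T_0).$$
Elsewhere the difference is at most $2$. With $D=p_1-p_0$, Plancherel's identity gives, for large $m$,
$$\|D\|_2^2+\|D'\|_2^2=\frac1{2\pi}\int(1+\omega^2)e^{-\omega^2}|\hat\pi_1-\hat\pi_0|^2\,d\omega\le Ce^{-2ck}+CT_0e^{-T_0^2}\le m^{-1-2\eta}.$$

Since $\pi_\lambda$ is supported in $[-2M,2M]$, we have $|p_\lambda'(u)/p_\lambda(u)|\le|u|+2M$. Hence
$$\big(h_\lambda^2+(h_\lambda')^2\big)p_\lambda\le\frac{\big(1+2(|u|+2M)^2\big)D^2+2(D')^2}{p_\lambda}.$$

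On $|u|\le2M$, the uniform component gives $p_\lambda\ge\eta/(12M)$. This region contributes at most $CM^3m^{-1-2\eta}$ to the integral.

On $|u|>2M$, we have
$$|D|\le\varphi(|u|-M),\qquad|D'|\le2(|u|+M)\varphi(|u|-M),\qquad p_\lambda\ge\tfrac\eta4\varphi(|u|-M).$$
The last bound uses the uniform mass between $M$ and $2M$ on the side of $u$. This region contributes $O(M^2e^{-M^2/2})$.

The integral in Lemma 1 is therefore at most $m^{-1-\eta}$ for large $m$, uniformly in $\lambda$. So $\mathrm{TV}^2\le(1+\log^2m)m^{-\eta}\to0$. ∎

### EC.1.4. Step 4: Ladder Instances

Let $m=\lfloor N/2\rfloor$ and $r=N-m$. Label two substituents at every site by $\pm1$. The first $m$ sites have an unknown coefficient vector $\theta\in\mathbb R^m$. The remaining sites form the *ladder*. They have known coefficients $w_1W/2,\dots,w_rW/2$, where $W>0$ and the $w_j$ are positive integers. The intercept is known.

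If $\ell>2$, give every other substituent a known contribution so negative that no compound containing it is $\varepsilon$-best at the tolerances considered. Deleting such compounds from the output can only reduce the loss. In an assay, such a substituent acts as $x_s=0$. After known terms are subtracted, every assay therefore has the form $\langle x_t,\theta\rangle+\xi_t$ with $x_t\in[-1,1]^m$.

The *level* of a compound is the sum of the $w_j$ over ladder sites carrying $-1$. A compound of level $k$ whose first block is $x\in\{-1,1\}^m$ has gap
$$kW+\|\theta\|_1-\langle x,\theta\rangle.\tag{EC.1}$$
Let $c_k$ count the ladder configurations of level $k$. Put $C_k=\sum_{j\le k}c_j$ and $\rho_k=c_k/(2C_k+2c_k)$.

**Lemma EC.3.** *Suppose $c_k\ge1$ and $c_{k+j}\le6^jc_k$ for all $j\ge1$. Suppose also that $\|\theta\|_2\le W/5$ and $0\le u\le\|\theta\|_1+W/2$. If $\widehat G$ misclassifies a fraction $f$ of the level-$k$ compounds at $\varepsilon=kW+u$, then $L(\widehat G,G_\varepsilon)\ge\rho_kf$.*

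*Proof.* A compound of level $k+j$, with $j\ge1$, is $\varepsilon$-best only if $\langle x,\theta\rangle\ge jW/2$. By Hoeffding's inequality, this holds for at most a fraction $e^{-25j^2/8}\le22^{-j}$ of the vectors $x$. Since $\sum_{j\ge1}(6/22)^j<1/2$, we get $|G_\varepsilon|\le2^m(C_k+c_k/2)$.

The number $E$ of misclassified compounds is at least $fc_k2^m$, and $|\widehat G|\le|G_\varepsilon|+E$. Hence
$$L\ge\frac E{2|G_\varepsilon|+E}\ge\frac{fc_k}{2C_k+c_k+fc_k}\ge\rho_kf.\qquad∎$$

We use two ladders, each with a set $\mathcal K$ of levels that satisfy the condition on $c_k$.

* **Geometric ladder.** Take $w_j=2^{j-1}$ and $\mathcal K=\{0,\dots,2^r-1\}$. Then $c_k=1$ on $\mathcal K$, and
$$\sum_{k\in\mathcal K}\rho_k=\sum_{k\in\mathcal K}\frac1{2k+4}\ge\frac{(r-1)\log2}2.\tag{EC.2}$$

* **Flat ladder.** Take $w_j=1$, $W=6\varepsilon_0/r$ and $\mathcal K=\mathbb Z\cap[r/6,r/4]$. Here $c_k=\binom rk$. We have $c_{j+1}\le6c_j$ for $j\ge r/6$, and $c_{j-1}\le c_j/2$ for $j\le r/4$. So $C_k\le2c_k$ on $\mathcal K$, and
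$$\sum_{k\in\mathcal K}\rho_k\ge\frac16\Big(\frac r{12}-1\Big).\tag{EC.3}$$
For $k\in\mathcal K$ and $0\le u\le rW/12$, the tolerance $kW+u$ lies in $[\varepsilon_0,2\varepsilon_0]$.

### EC.1.5. Step 5: Proof of Theorem 1(a) and (b)

Fix $\eta\in(0,1/2)$ and $0<\sigma\le n^{-1/2}$. Draw $j$ uniformly from $\{0,1\}$, and draw $\theta/\sigma$ from $\Pi_j$. For each fixed $\varepsilon$, the algorithm is a unit experiment on $\theta/\sigma$, with design vectors $\sigma x_t$.

Put $\Gamma=\sigma(v_1-v_0)$, and suppose that $W\ge2\Gamma$. Consider $\varepsilon=kW+u$ with
$$k\in\mathcal K,\qquad u\in I=[\sigma v_0+\eta\Gamma,\ \sigma v_1-\eta\Gamma].$$
With probability $1-o(1)$, we have $\big|\|\theta\|_1-\sigma v_j\big|\le\eta\Gamma/2$. We always have $\|\theta\|_2\le\sigma\sqrt m\log^2m=o(\Gamma)$. On this event Lemma EC.3 applies.

By Chebyshev's inequality, $|\langle x,\theta\rangle|<\eta\Gamma/2$ for all but an $o(1)$ fraction of the vectors $x$. So by (EC.1), the fraction of level-$k$ compounds that are $\varepsilon$-best is $1-o(1)$ when $j=0$, and $o(1)$ when $j=1$.

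Let $\chi$ be the fraction of level-$k$ compounds that the algorithm returns. By Lemma EC.2(c), its Bayes loss at this tolerance is at least
$$\frac{\rho_k}2\big(\mathbb E_0(1-\chi)+\mathbb E_1\chi-o(1)\big)\ge\Big(\frac12-o(1)\Big)\rho_k.$$
The error term is uniform in $k$, $u$, $\sigma$ and the algorithm. The intervals $kW+I$ are disjoint, so the Bayes loss integrated over their union is at least
$$\Big(\frac12-o(1)\Big)(1-2\eta)\,\Gamma\sum_{k\in\mathcal K}\rho_k.\tag{EC.4}$$

For (a), use the geometric ladder with $\sigma=n^{-1/2}$ and $W=2\Gamma$. By (EC.2) and Lemma EC.2(a), the bound is at least
$$\Big(\frac{(1-2\eta)(1-\eta)}{(1+\eta)^2}-o(1)\Big)\frac{\beta_*\log2}2\cdot\frac{m(r-1)}{\sqrt{n\log m}}.$$
Let $N\to\infty$ and then $\eta\to0$.

For (b), use the flat ladder with $\eta=1/4$ and $\sigma=\min\{n^{-1/2},\,W/(2(v_1-v_0))\}$. Every $u\in I$ satisfies $u\le\sigma v_1=O(W\log^{5/2}m)$, which is at most $rW/12$ for large $N$. All the tolerances used therefore lie in $[\varepsilon_0,2\varepsilon_0]$. By (EC.3) and (EC.4), $R(n,\varepsilon_0)\ge cN\Gamma/\varepsilon_0$. Since $\Gamma$ has order $\min\{N/\sqrt{n\log N},\,\varepsilon_0/N\}$, this proves (b). ∎

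### EC.1.6. Step 6: Proof of Theorem 1(c)

We combine Assouad's method with the degree-one Fourier coefficients of a threshold function (Chow 1961).

Use the flat ladder with $\theta=az$, where $z$ is uniform on $\{-1,1\}^m$ and
$$a=\min\Big\{\frac1{2\sqrt n},\ \frac W{5\sqrt m}\Big\}.$$
The optimal value does not depend on $z$, so revealing it gives no information. Take $k\in\mathcal K$ and $u=a(m-t)$ with $|t|\le\sqrt m$. Lemma EC.3 applies, and $u\le W\sqrt m\le rW/12$ for large $N$. At $\varepsilon=kW+u$, the indicator that a level-$k$ compound is $\varepsilon$-best is
$$F_z(x)=\mathbf 1\{\langle x,z\rangle\ge t\}.$$

For uniform $x$, we have $\mathbb E_x[x_iF_z(x)]=z_ib$, where
$$b=\tfrac12\,\mathbb P(t-1\le S_{m-1}<t+1)$$
and $S_{m-1}$ is a sum of $m-1$ independent signs. The interval contains one integer of the right parity, so Stirling's formula gives $b\ge c/\sqrt m$.

Fix a ladder configuration of level $k$, and let $\chi(x)$ indicate that the corresponding compound is returned. Bessel's inequality gives
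$$\mathbb P_x(\chi\ne F_z)\ge\sum_i\big(\mathbb E_x[x_i\chi]-z_ib\big)^2\ge b^2\,\#\{i:z_i\,\mathbb E_x[x_i\chi]\le0\}.$$

Flipping $z_i$ changes the transcript law by relative entropy at most $2na^2\le1/2$. By Pinsker's inequality, the total variation is at most $1/2$. Each index is therefore counted with probability at least $1/4$, and the expected misclassified fraction is at least $mb^2/4\ge c'$.

For each $k$, these tolerances form an interval of length $2a\sqrt m<W$. Lemma EC.3 and (EC.3) give $R^{\rm known}(n,\varepsilon_0)\ge c''Na\sqrt m/\varepsilon_0$. Substituting $a$ proves (c). ∎

## EC.2. Proof of Theorem 2

### EC.2.1. Step 1: Proof of Lemma 2

Order the arms by increasing gap, and put $E_i=\hat\mu_i-\mu_i$. Let $H_t=\{i:\hat\mu_i\ge\mu^*-t\}$ be the list built with the true optimal value. We first show that
$$\int_0^\infty\mathbb E\,L(H_t,G_t)\,dt\le2\tau(1+\log K).\tag{EC.5}$$
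For $t\ge0$,
$$L(H_t,G_t)\le\frac{|G_t\setminus H_t|}{|G_t|}+\frac{|H_t\setminus G_t|}{|G_t|+|H_t\setminus G_t|}.$$

*False negatives.* Arm $i$ lies in $G_t\setminus H_t$ only when $\Delta_i\le t<\Delta_i-E_i$, and then $|G_t|\ge i$. The first term therefore has expected integral at most $\sum_i\mathbb E|E_i|/i\le\tau(1+\log K)$.

*False positives.* For $z>0$, we have $\mathbb P(E_i\ge z)\le\frac12e^{-z^2/(2\tau^2)}\le e^{-z/\tau}$. Hence
$$\mathbb E|H_t\setminus G_t|\le S(t):=\sum_{i:\Delta_i>t}e^{(t-\Delta_i)/\tau}.$$
Put
$$B(t)=|G_t|+S(t)=\sum_i\min\{1,e^{(t-\Delta_i)/\tau}\}.$$
This function is Lipschitz, with $B'=S/\tau$ almost everywhere, $B(0)\ge1$ and $B(\infty)=K$. By Jensen's inequality, the second term has expectation at most $S/B=\tau(\log B)'$. Its integral is at most $\tau\log K$, which proves (EC.5).

*Moving the threshold.* The Jaccard distance $d_J(A,B)=|A\triangle B|/|A\cup B|$ is a metric (Levandowsky and Winter 1971). We have $L=d_J/(2-d_J)$, which is increasing and $2$-Lipschitz in $d_J\in[0,1]$, and $d_J\le2L$. Therefore
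$$L(A,C)\le L(A,B)+4L(B,C).$$

Let $\zeta=\hat v-\mu^*$, so that $\widehat G_\varepsilon=H_{\varepsilon-\zeta}$. Tolerances below $b+|\zeta|$ contribute at most $b+|\zeta|$ to the integral. For larger tolerances,
$$L(G_\varepsilon,\widehat G_\varepsilon)\le L(G_\varepsilon,G_{\varepsilon-\zeta})+4L(G_{\varepsilon-\zeta},H_{\varepsilon-\zeta}).$$
After a change of variable on each sample path, (EC.5) bounds the expected integral of the last term by $8\tau(1+\log K)$.

Put $g(t)=\log|G_t|$. Since the sets $G_t$ are nested,
$$L(G_t,G_{t'})=\tanh\frac{|g(t)-g(t')|}2\le\frac{|g(t)-g(t')|}2.$$
The function $g$ is nondecreasing and eventually equals $\log K$. So the first term integrates to at most
$$\frac12\int_b^\infty\big(g(t+|\zeta|)-g(t)\big)\,dt=\frac12\int_b^{b+|\zeta|}\big(\log K-g(t)\big)\,dt\le\frac{|\zeta|}2\log\frac K{|G_b|}.$$
Taking expectations proves Lemma 2. ∎

### EC.2.2. Step 2: A Nearly Optimal Kernel

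**Lemma EC.4.** *For every $\eta>0$, some admissible $J$ has $\|e_J\|_\infty\le\beta_*+\eta$.*

*Proof.* Let $0<\delta<1$. By (B), there is an entire function $f$ of type at most one with $\sup_{\mathbb R}\big|f(x)-|x|\big|\le\beta_*+\delta$. After symmetrizing, we may take $f$ real and even on $\mathbb R$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in $[-1,1]$, and all its derivatives grow at most polynomially.

Fix an admissible $J_0$. Let $w$ be the Fourier transform of a smooth, even probability density supported in $[-1,1]$. Then $w$ is real, even and Schwartz, with $|w|\le w(0)=1$. Define
$$u(x)=|x|\big(1-w(\delta x)\big),\qquad F(x)=f(x)w(\delta x)+(u*J_0)(x).$$
Since $1-w$ vanishes to second order at zero, $u$ is $C^2$. Its second derivative decays rapidly, and scaling gives $\|u''\|_\infty=O(\delta)$.

As $J_0$ is even with integral one, Taylor's formula shows that $u*J_0-u$ is uniformly $O(\delta)$ and vanishes at infinity. Hence
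$$F(x)-|x|=\big(f(x)-|x|\big)w(\delta x)+(u*J_0-u)(x)$$
has supremum norm at most $\beta_*+O(\delta)$ and vanishes at infinity.

Put $J_1=F''/2$. Both $f\cdot w(\delta\,\cdot)$ and $u''*J_0$ are Schwartz. So $J_1$ is an even Schwartz function whose Fourier transform is supported in $[-1-\delta,1+\delta]$. The limits $F'(\pm\infty)$ exist, and they equal $\pm1$ because $F-|\cdot|$ is bounded. Thus $\int J_1=1$.

The function $F-|\cdot|*J_1$ has zero second derivative, and it vanishes at infinity by (1). It is therefore zero, which gives $\|e_{J_1}\|_\infty\le\beta_*+O(\delta)$. Finally, $J(x)=J_1(x/(1+\delta))/(1+\delta)$ is admissible, with $\|e_J\|_\infty=(1+\delta)\|e_{J_1}\|_\infty$. Take $\delta$ small. ∎

### EC.2.3. Step 3: The Binary Library

By (2), $(Q_T*\varphi)(x)=TJ(Tx)$. The threshold estimate therefore has bias
$$\mathbb E\hat v-\mu^*=\frac\sigma T\sum_{s=1}^Ne_J(T\theta_s/\sigma).\tag{EC.6}$$

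The Lipschitz constant of $\psi_T$ is at most $\|Q_T\|_1$. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\|Q_T\|_1\le C\big(\|\widehat{Q_T}\|_2+\|\widehat{Q_T}'\|_2\big)\le C_JT^{3/2}e^{T^2/2}.\tag{EC.7}$$
For large $N$ we have $e^{T^2}=N/\log^3N$. Independence and the Poincaré inequality give
$$\operatorname{Var}\hat v\le\sigma^2\big(1+C_J^2NT^3e^{T^2}\big)=O\big(\sigma^2N^2\log^{-3/2}N\big)=o(\sigma^2N^2/T^2).\tag{EC.8}$$

Now let $m$ be the number of sites with $|\theta_s|\le\sigma$. At every other site, $|e_J(T\theta_s/\sigma)|\le\sup_{|x|\ge T}|e_J(x)|=o(1)$. Uniformly over instances,
$$\mathbb E|\hat v-\mu^*|\le\frac\sigma T\big(m\|e_J\|_\infty+o(N)\big).$$

Changing an optimal compound at any subset of these $m$ sites costs at most $b=2m\sigma$. Thus $|G_b|\ge2^m$. Lemma 2, with $\tau^2=(N+1)\sigma^2$, bounds the area by
$$\Big(1+\frac{(N-m)\log2}2\Big)\frac\sigma T\big(m\|e_J\|_\infty+o(N)\big)+O(\sigma N^{3/2}).$$
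Since $m(N-m)\le N^2/4$ and $\sigma/T=(1+o(1))/\sqrt{n\log N}$, the first claim of Theorem 2(a) follows. Lemma EC.4 and Theorem 1(a) give the second. ∎

### EC.2.4. Step 4: Larger Libraries

Let $q$ be the power of two with $\ell\le q<2\ell$. At each site, map the field $\mathbb F_q$ onto the substituents, repeating some if necessary. Write the mean of the compound with labels $(a_s)$ as $\theta_0+\sum_s\theta_s(a_s)$, where each $\theta_s\in\mathbb R^q$ has coordinates summing to zero.

We use the standard linear orthogonal array. Let $j$ be least with $(q^j-1)/(q-1)\ge N$, so that $q^j\le q^2N\le n$. Choose pairwise linearly independent vectors $b_1,\dots,b_N\in\mathbb F_q^j$. For each $z\in\mathbb F_q^j$, assay the compound with labels $\langle b_s,z\rangle$ exactly $\lfloor n/q^j\rfloor$ times. This uses $n'\ge n/2$ assays.

At any two sites, all pairs of labels occur equally often. With $\sigma^2=q/n'$, the least squares estimates are therefore independent, with
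$$\hat\theta_0\sim\mathcal N(\theta_0,1/n'),\qquad\hat\theta_s\sim\mathcal N\big(\theta_s,\sigma^2(I-\mathbf 1\mathbf 1^\top/q)\big).$$
Estimate each compound's mean using one fixed label for each of its substituents. The error is a centered Gaussian of variance at most $(N+1)\sigma^2$.

Add to $\hat\theta_s$ an independent $\mathcal N(0,\sigma^2/q)$ multiple of $\mathbf 1$, obtaining $Y_s\sim\mathcal N(\theta_s,\sigma^2I)$. Fix an admissible $J$, set $T^2=(\log N)/(2q)$, and define
$$\hat v=\hat\theta_0+\sigma\sum_s\big(\max*\,Q_T^{\otimes q}\big)(Y_s/\sigma),$$
where $\max$ denotes the largest coordinate of a vector in $\mathbb R^q$.

Since $\max$ is $1$-Lipschitz, each site has bias at most $(\sigma/T)\int\|y\|_2\,|J^{\otimes q}(y)|\,dy$. By (EC.7) and the Poincaré inequality, each site has variance at most $\sigma^2\|Q_T\|_1^{2q}\le\sigma^2N^{1/2+o(1)}$. Hence
$$\mathbb E|\hat v-\mu^*|=O_\ell\big(N/\sqrt{n\log N}\big).$$

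Lemma 2, with $b=0$ and $\log K\le N\log\ell$, gives the first area bound. Taking $\hat v=\mu^*$ gives the second. Finally, the average loss on $[\varepsilon_0,2\varepsilon_0]$ is at most one, and at most the area divided by $\varepsilon_0$. This proves Theorem 2(b). ∎

## EC.3. Remaining Proofs

### EC.3.1. Proof of Theorem 3

*Upper bounds.* By (EC.6), (EC.8) and Lemma EC.4, $\hat v$ has bias at most $(\beta_*+\eta)\sigma N/T$ and standard deviation $o(\sigma N/T)$. This gives (a), and Chebyshev's inequality gives (b). For (c), use $N^{-1}\sum_s\psi_T(Y_s)$.

*Lower bounds.* Apply Lemma EC.2 with $m=N$. For (a) and (b), set the intercept to zero and draw $\sqrt n\,\theta$ from $\Pi_j$. For (c), draw $\theta$ from $\Pi_j$ and note that observing each coordinate once is a unit experiment.

After scaling, each case asks for an estimate $\hat v$ of $\|\theta\|_1$ from a unit experiment. Let $\chi$ be $(\hat v-v_0)/(v_1-v_0)$, clipped to $[0,1]$. Under $\Pi_j$, with probability $1-o(1)$,
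$$\big|\hat v-\|\theta\|_1\big|\ge(v_1-v_0)\big(|\chi-j|-o(1)\big).$$
By Lemma EC.2(c),
$$\mathbb E_0\chi+\mathbb E_1(1-\chi)\ge1-o(1),\qquad\mathbb P_0(\chi\ge\tfrac12)+\mathbb P_1(\chi<\tfrac12)\ge1-o(1).$$
The first inequality shows that the worst-case mean absolute error, and hence the root mean squared error, is at least $(\frac12-o(1))(v_1-v_0)$. The second shows that, on some instance, an error of this size occurs with probability at least $\frac12-o(1)$. Lemma EC.2(a), with $\eta\to0$, completes all three parts. ∎

### EC.3.2. Proof of Theorem 4

Here $\hat v=\hat\theta_0+\sum_s|\hat\theta_s|$. Its bias is $\sigma\sum_se_\varphi(\theta_s/\sigma)$, and its variance is at most $(N+1)\sigma^2$. Formula (1) also holds for $\varphi$. It shows that $0\le e_\varphi\le e_\varphi(0)=\sqrt{2/\pi}$, and that $e_\varphi$ vanishes at infinity.

For the upper bound, let $m$ count the sites with $|\theta_s|\le\sigma\log N$. Then
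$$\mathbb E|\hat v-\mu^*|\le\sigma\big(m\sqrt{2/\pi}+o(N)\big).$$
Apply Lemma 2 with $b=2m\sigma\log N$, and use $|G_b|\ge2^m$ and $m(N-m)\le N^2/4$.

For the lower bound, use the geometric ladder with $m=\lfloor N/2\rfloor$, zero coefficients at the first $m$ sites, and $W=2N\sigma$. A level-$k$ compound $x$ has true gap $kW$. Its estimated gap is $\sum_s(|\hat\theta_s|-x_s\hat\theta_s)$, which has mean at least $kW+m\sigma\sqrt{2/\pi}$ and variance at most $4N\sigma^2$.

Take $0\le u\le(1-\eta)m\sigma\sqrt{2/\pi}$. Every level-$k$ compound is $(kW+u)$-best, but by Chebyshev's inequality each is returned with probability $o(1)$. Lemma EC.3 and (EC.2) give area at least
$$(1-\eta-o(1))\,m\sigma\sqrt{2/\pi}\cdot\frac{(r-1)\log2}2.$$
Let $N\to\infty$ and then $\eta\to0$. ∎

### EC.3.3. Proof of Proposition 1

(a) Choose a uniformly random set $S$ of $j=\lfloor\sqrt N\rfloor$ sites. For $0<t<\varepsilon/2$, set $\theta_s=(\varepsilon-t)/2$ on $S$ and $\theta_s=(\varepsilon+t)/2$ elsewhere. Then $G_\varepsilon$ consists of the best compound and the $j$ compounds that differ from it at one site of $S$.

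A fixed list $\widehat G$ has expected intersection with $G_\varepsilon$ at most $1+|\widehat G|j/N$. So any list independent of $S$ has expected F1 score at most $2/(j+1)+2j/N\le4/\sqrt N$. As $t\to0$, the transcript law converges in total variation to a law that does not depend on $S$. A small enough $t$ gives the claim.

(b) Put $W=4\varepsilon_0/2^N$. Place a geometric ladder on sites $2,\dots,N$, and let $\theta_1$ be either $0$ or $W/2$. For every $\varepsilon<2\varepsilon_0$, the compound of level $\lfloor\varepsilon/W\rfloor$ with $x_1=-1$ is $\varepsilon$-best in the first instance but not in the second.

Success probability $3/4$ on both instances therefore forces total variation at least $1/2$ at some tolerance. The relative entropy is at most $nW^2/8$, so Pinsker's inequality gives $n\ge4/W^2=4^N/(4\varepsilon_0^2)$. ∎
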